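# Counting the Linear Regions of Random ReLU Networks Is Hard on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of counting the linear regions of a ReLU network whose weights and biases are independent standard Gaussians. The problem is hard in the worst case, but the known proofs use specially chosen weights, and for a random network with one hidden layer the answer is given by a formula. We prove that, under the randomized Exponential Time Hypothesis, this is the only easy depth. For any fixed number of hidden layers greater than one, no polynomial-time algorithm finds the number of linear regions for even 1% of the networks. This holds already when the input dimension is logarithmic in the width. The proof is a worst-case to average-case reduction. From a sparse 3-CNF formula with a unique solution we build a constant number of networks, each statistically close to a random one, and we read the solution from alternating sums of their numbers of regions.

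## 1 Introduction

A neural network with the ReLU activation

$$f(x)=\max(x,0) \tag{1.1}$$

computes a piecewise linear function. The number of its pieces, or "linear regions", is a standard measure of its complexity. The largest possible number is studied in [Montúfar *et al.*, 2014; Serra *et al.*, 2018], and the regions of random networks in [Hanin and Rolnick, 2019; Wang, 2022; Özkan and Hirsch, 2026].

To compare architectures, [Wang, 2022] draws networks at random and counts their regions by enumeration. This is feasible only for very small networks, and Wang explains the cost by proving that the problem is NP-hard. [Stargalla *et al.*, 2025] strengthen this to #P-hardness for one hidden layer and to hardness of approximation for two. For the related problem of verification, [Soltanalian, 2026] shows that hardness survives a small random perturbation of an adversarial network. In all these results the hard networks are designed by the reduction. They leave open the following

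**Question 1:** *Is it hard to count the linear regions of a network whose parameters are simply drawn at random?*

Worst-case hardness is a poor guide here. Consider one hidden layer of $n$ neurons and input dimension $M$. Counting is #P-hard, yet for random parameters the answer is almost surely

$$\sum_{i=0}^M\binom ni . \tag{1.2}$$

One might hope that randomness also simplifies deeper networks. We show that the problem is hard from the second hidden layer on. Our assumption is the randomized Exponential Time Hypothesis (rETH), a worst-case statement: for some $\delta>0$, no bounded-error randomized algorithm solves 3-SAT on $N$ variables in time $O(2^{\delta N})$.

**Theorem 1.1.** *Fix an integer $L\ge2$ and a rational $a>0$. Let $\mathcal N_{n\times L}$ be the fully-connected ReLU network with $M=\lceil a\log_2n\rceil$ inputs, $L$ hidden layers of $n$ neurons and one output, whose weights and biases are independent standard Gaussians. Assume rETH. Then for every $c$ there are $\beta,\gamma>0$ such that no randomized algorithm with running time $O(n^c)$ can, for all large $n$, find the number of linear regions of $\mathcal N_{n\times L}$ within relative error $n^{-\beta}$ with probability at least $n^{-\gamma}$.*

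*In particular, no polynomial-time algorithm finds the exact number with probability $0.01$, or even with probability $n^{-o(1)}$.*

The probability is over both the network and the algorithm. Theorem 1.1 follows from an unconditional reduction, stated as Theorem 2.1. The proofs are in the appendix. We know of no earlier hardness result for counting the regions of networks with independent, identically distributed parameters.

Reductions of this kind for counting problems usually interpolate a low-degree polynomial, as in [Lipton, 1991; Boix-Adserà *et al.*, 2019] and, for Gaussian inputs, [Gamarnik and Kızıldağ, 2021]. We share with them the use of correlated queries that look random one at a time. However, the number of regions is a piecewise constant function of the weights, so we replace interpolation by a geometric estimate.

Several of our ingredients are known. We use the small-error polynomials for AND of [Kahn *et al.*, 1996; Buhrman *et al.*, 1999], Hermite expansions of random features as in [Daniely *et al.*, 2016], and the sign symmetry argument of [Wendel, 1962]. We also use the second-moment method for sparse mixtures of [Ingster, 1997], the variance calculation for U-statistics of [Hoeffding, 1948], and the convexity argument for complete partite hypergraphs of [Erdős, 1964].

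Throughout, a linear region is a maximal connected subset of the input space, with nonempty interior, on which the network is affine. We write $R(\mathcal N)$ for their number. Algorithms receive the parameters rounded to $n^3$ binary places (see Remark 3.3).

## 2 Hardness of Counting the Linear Regions

The complete version of our result is as follows.

**Theorem 2.1.** *Fix $L$ and $a$ as in Theorem 1.1, and positive integers $B$ and $\Delta$. There are constants $Q$, $\beta$ and $0<\gamma\le1/Q$, and a randomized oracle algorithm, with the following properties for all large $n$.*

1. *Its input is a 3-CNF formula with $BM$ variables and at most $\Delta M$ clauses.*
2. *It runs in time $O(n^{c_0})$, where $c_0$ is an absolute constant. It makes $Q$ nonadaptive queries, each a network with the architecture of $\mathcal N_{n\times L}$.*
3. *Suppose that the oracle finds $R(\mathcal N_{n\times L})$ within relative error $n^{-\beta}$ with probability $p\ge n^{-\gamma}$. If the formula has exactly one satisfying assignment, the algorithm outputs it with probability at least $\frac12(p/2)^Q$.*

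Exhaustive search over the assignments takes about $n^{aB}$ steps. The point is that $B$ is arbitrary while $c_0$ does not depend on it.

The proof has three main steps. First, we turn the formula into a function $\phi$ on the input space which is small except near points that encode the solution. Second, we shift the mean of the weights of a neuron in the last hidden layer, so that its chance of cutting a small region at $x$ changes in proportion to $\phi(x)$. Such a shift is statistically undetectable if it is applied to only $O(n^{1/3})$ randomly placed neurons. Third, we do this for $r$ groups of neurons and take an alternating sum of the counts. What survives is essentially a weighted sum of $\phi^r$ over all regions. For a large constant $r$, this sum is dominated by the solution.

## 3 Algorithm of Finding the Satisfying Assignment

From now on $L,a,B,\Delta$ are fixed and $n$ is large. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on these four numbers. "With high probability" means with probability $1-O(n^{-1/10})$. Put

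$$D=M+1,\qquad N_*=(eLn/M)^M,\qquad \epsilon=2^{-L}/1000 .$$

We identify an input $(x_1,\dots,x_M)$ with the ray through $(1,x_1,\dots,x_M)$ in the half-space $\{x_0>0\}$ of $\mathbb R^D$. Let $w^l_i$ be the vector consisting of the bias and the incoming weights of neuron $i$ in layer $l$. We call it the *row* of that neuron. Up to positive scaling, the layers compute $h^0(x)=x$ and

$$h^l(x)=\sqrt{2/n}\,\Big(h^{l-1}_0(x),\ f(w_1^l\cdot h^{l-1}(x)),\ \dots,\ f(w_n^l\cdot h^{l-1}(x))\Big). \tag{3.1}$$

An *activation region of level $l$* is a nonempty subset of the half-space obtained by prescribing strict signs for all pre-activations in the first $l$ layers. It is an open convex cone $C$, and on it $h^l(x)=J_Cx$ for a matrix $J_C$ with $D$ columns. Let $A(\mathcal N)$ be the number of regions of level $L$.

We first encode the formula. Split its variables into $k$ blocks of at most $b=\lceil BM/k\rceil$ variables. Let $\lambda_j\in[0,1)$ be the number whose binary digits form the $j$-th block of the unique solution. Put $\lambda_0=1$ and $\lambda=(\lambda_0,\dots,\lambda_k)$.

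**Lemma 3.1.** *There are constants $0<\kappa\le1/100$ and $c_1$, independent of $k$, such that the following holds with $\tau=n^{-\kappa}$. From the formula one can compute in time $O(n)$ functions*

$$g_j(x)=\sum_\nu c_{j\nu}\cos(\nu\cdot x)\quad(0\le j\le k),\qquad \sum_\nu|c_{j\nu}|\le n^{\epsilon},\quad|\nu|\le\epsilon\ln n .$$

*If the solution is unique, there is an even $O(D)$-Lipschitz function $\phi$ from the unit sphere of $\mathbb R^D$ to $[\tau,3]$ such that:*

1. *$|g_j-\lambda_j\phi|\le3\tau$ on the sphere for all $j$;*
2. *the set $\{\phi\ge\tau^{1/4}\}$ has normalized measure at least $n^{-c_1}$.*

We now fix the remaining parameters:

$$c_2=c_1+2+a\log_2(eL),\quad r=\lceil4c_2/\kappa\rceil,\quad k=\lceil6aB/\kappa\rceil,\quad m=\lfloor n^{1/3}\rfloor,\quad\theta=n^{-1/20}.$$

Next we express the $g_j$ through the neurons of layer $L-1$. Let $U_0=I$. Let $U_l$ be the matrix whose row $0$ is zero and whose row $i$ is $\sqrt{2/n}\,(w^l_i)^TU_{l-1}$. Let $\mathrm{He}_s$ be the monic Hermite polynomials for a standard Gaussian $G$, and put $a_s=\mathbb E[|G|\,\mathrm{He}_{2s}(G)]$. Thus $a_0=\sqrt{2/\pi}$ and $a_s=(-1)^{s-1}(2s-3)!!\sqrt{2/\pi}$ for $s\ge1$. Define

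$$H_y(w)=\sum_{s=0}^{D^2}\frac{(-1)^s|y|^{2s}}{(2s)!\,a_s}\mathrm{He}_{2s}\Big(\frac{w\cdot y}{|y|}\Big),\qquad F_j=\sum_\nu c_{j\nu}H_{U_{L-2}\nu}. \tag{3.2}$$

Here $H_y(w)$ is a polynomial in $w$ and $y$, so $y=0$ is allowed. Finally put

$$u_j=\sqrt{2/n}\,\big(0,F_j(w^{L-1}_1),\dots,F_j(w^{L-1}_n)\big),\qquad u_*=\sqrt{\pi/n}\,(0,1,\dots,1). \tag{3.3}$$

The algorithm consists of the following operations.

- **Background.** Choose uniformly at random disjoint sets $G_1,\dots,G_r$, each of $m$ positions in layer $L$. Sample all parameters except the rows at these positions as standard Gaussians. Compute $u_0,\dots,u_k$.
- **Versions.** To draw a *version* of a group, choose $t$ uniformly in $[0,1]^{k+1}$, and then draw its $m$ rows independently from $N(u_*+\theta\sum_jt_ju_j,\,I)$. We call these rows *special*. Draw independent versions $0,1$ of each group $G_i$ with $i<r$, and versions $0,\dots,k+1$ of $G_r$. Let $t^{i,v}$ be the vector used for version $v$ of $G_i$.
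- **Query.** For each choice $v=(v_1,\dots,v_r)$ of versions, submit the resulting network $\mathcal N^v$ and obtain an answer $\hat R(v)$. There are $Q=2^{r-1}(k+2)$ queries.
- **Decode.** For $s=1,\dots,k+1$ compute
$$\hat X_s=\sum_{v\in\{0,1\}^{r-1}}(-1)^{v_1+\dots+v_{r-1}}\big(\hat R(v,0)-\hat R(v,s)\big).$$
Solve the equations $(t^{r,s}-t^{r,0})\cdot y=\hat X_s$ for $y=(y_0,\dots,y_k)$. For $j\ge1$, round $y_j/y_0$ to the nearest multiple of $2^{-b}$ and output its digits as block $j$.

The algorithm rests on the following estimate.

**Theorem 3.2.** *There is a constant $c_3$ such that, with high probability, the background has the following property. There is a number $S\ge n^{-c_3}N_*$, depending only on the background and the formula, such that for any fixed vectors $t^{i,0},t^{i,1}\in[0,1]^{k+1}$, with high probability over the special rows,*

$$\sum_{v\in\{0,1\}^r}(-1)^{v_1+\dots+v_r}A(\mathcal N^v)=S\Big(\prod_{i=1}^r(t^{i,1}-t^{i,0})\cdot\lambda+O(\tau^{1/2})\Big). \tag{3.4}$$

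The algorithm does not need to know $S$, since it cancels in $y_j/y_0$.

**Remark 3.3.** The hardness is not caused by rounding: with high probability the rounded network has the same number of linear regions. Indeed, whether an activation pattern occurs is determined by the signs of the $D\times D$ minors formed from its pre-activations and the function $x_0$. Consider these minors, together with the differences between the output derivatives of any two patterns. They form $2^{O(n)}$ integer polynomials of degree $O(D)$ in the parameters, and each nonzero one has Gaussian $L^2$ norm at least $1$.

A polynomial $P$ of degree $d$ satisfies $\Pr(|P|\le\delta\|P\|_2)=O(d\delta^{1/d})$ [Carbery and Wright, 2001]. So with high probability all the nonzero ones exceed $2^{-n^2}$ in absolute value, and rounding preserves their signs. The proof of Part 6 of Lemma B.1 then gives the same count for both networks.

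## 4 Directions for Further Research

Our results leave the following questions open.

- At fixed depth, enumeration takes time $n^{O(M)}$, which is $n^{O(\log n)}$ in Theorem 1.1. We exclude every polynomial running time, but do not prove a matching bound $n^{\Omega(M)}$.
- For input dimension comparable to the width, the problem may be #P-hard on average. Our reduction does not show this.
- Our proof uses Gaussian parameters. We expect the theorem to hold also for the uniform distribution used in the experiments of [Wang, 2022].

## References

[Boix-Adserà *et al.*, 2019] E. Boix-Adserà, M. Brennan, and G. Bresler. The average-case complexity of counting cliques in Erdős–Rényi hypergraphs. *FOCS*, 2019.

[Boucheron *et al.*, 2005] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

[Buhrman *et al.*, 1999] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

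[Calabro *et al.*, 2008] C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi. The complexity of Unique k-SAT: an isolation lemma for k-CNFs. *J. Comput. Syst. Sci.*, 74(3), 2008.

[Carbery and Wright, 2001] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, 2001.

[Daniely *et al.*, 2016] A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. *NIPS*, 2016.

[Erdős, 1964] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.*, 2, 1964.

[Gamarnik and Kızıldağ, 2021] D. Gamarnik and E. Kızıldağ. Computing the partition function of the Sherrington–Kirkpatrick model is hard on average. *Ann. Appl. Probab.*, 31(3), 2021.

[Hanin and Rolnick, 2019] B. Hanin and D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. *NeurIPS*, 2019.

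[Haussler and Welzl, 1987] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.

[Hoeffding, 1948] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19, 1948.

[Impagliazzo *et al.*, 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.

[Ingster, 1997] Yu. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 6, 1997.

[Kahn *et al.*, 1996] J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 16, 1996.

[Lipton, 1991] R. Lipton. New directions in testing. *Distributed Computing and Cryptography*, DIMACS Series 2, 1991.

[Montúfar *et al.*, 2014] G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. *NIPS*, 2014.

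[Özkan and Hirsch, 2026] R. Özkan and C. Hirsch. Affine geometry of Gaussian ReLU networks via conditional Kac–Rice formulas. arXiv:2609.32695, 2026.

[Serra *et al.*, 2018] T. Serra, C. Tjandraatmadja, and S. Ramalingam. Bounding and counting linear regions of deep neural networks. *ICML*, 2018.

[Soltanalian, 2026] M. Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375, 2026.

[Stargalla *et al.*, 2025] M. Stargalla, C. Hertrich, and D. Reichman. The computational complexity of counting linear regions in ReLU neural networks. *NeurIPS*, 2025.

[Wang, 2022] Y. Wang. Estimation and comparison of linear regions for ReLU networks. *IJCAI*, 2022.

[Wendel, 1962] J. Wendel. A problem in geometric probability. *Math. Scand.*, 11, 1962.

[Zaslavsky, 1975] T. Zaslavsky. Facing up to arrangements. *Mem. Amer. Math. Soc.*, 154, 1975.

## Appendix

Below, $K$ denotes a quantity at most $D^{O(1)}$, so that $K=n^{o(1)}$. It may change from line to line, but it never depends on the regions or sets of neurons under consideration.

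### A Proof of Lemma 3.1

By repeating clauses, assume that there are exactly $N=\Delta M$ of them. For a small constant $\delta>0$, put $s=\lceil\delta^3N\rceil$ and $\ell=\lceil\delta N\rceil$. With $T_\ell$ the Chebyshev polynomial, let

$$P(y)=\prod_{i=1}^s\Big(1-\frac yi\Big)\cdot T_\ell\Big(\frac{N-y}{N-s}\Big)\Big/T_\ell\Big(\frac N{N-s}\Big).$$

Then $P(0)=1$ and $P(1)=\dots=P(s)=0$. For $0\le x\le1$ we have $T_\ell(1+x)\ge\frac12(1+\sqrt x)^\ell\ge2^{\ell\sqrt x-1}$. Hence for integers $s<y\le N$,

$$|P(y)|\le\binom Ns2^{1-\ell\sqrt{s/N}}\le2^{N(\delta^3\log_2(e/\delta^3)-\delta^{5/2}+o(1))}.$$

For small $\delta$ this is at most $\tau=n^{-\kappa}$ for some constant $\kappa\in(0,1/100]$.

For an assignment $z$, let $V(z)$ be the number of violated clauses. Let $\lambda_j(z)$ be the number encoded by block $j$ of $z$, with $\lambda_0(z)=1$. Then $P_j(z)=\lambda_j(z)P(V(z))$ has degree at most $d=\lceil7\delta N\rceil$. It equals $\lambda_j$ at the solution $z^*$ and has absolute value at most $\tau$ elsewhere.

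Put $q=2^B$ and regard assignments as elements of $\{0,\dots,q-1\}^M$. The Fejér kernels

$$\psi_j(y)=\Big|\frac1q\sum_{l=0}^{q-1}e^{\mathrm il(y-2\pi j/q)}\Big|^2\qquad(0\le j<q)$$

are nonnegative $q$-Lipschitz trigonometric polynomials of degree less than $q$. They sum to $1$, and $\psi_j(2\pi j/q)=1$. Define

$$\Psi_z(x)=\prod_{i=1}^M\psi_{z_i}(8\sqrt M\,x_i),\qquad g_j(x)=\sum_zP_j(z)\big(\Psi_z(x)+\Psi_z(-x)\big),$$

and $\phi(x)=\Psi_{z^*}(x)+\Psi_{z^*}(-x)+\tau$. Since $\sum_z\Psi_z=1$, Part 1 holds. Also $|\nabla\phi|\le16qM$.

A monomial of $P_j$ involves at most $d$ of the $z_i$, and summing over the others removes their factors from $\Psi_z$. So each frequency $\nu$ of $g_j$ has at most $d$ nonzero entries, and $|\nu|\le8q\sqrt{Md}$. There are at most $\binom Md(2q)^d$ such frequencies. Each Fourier coefficient is at most $\sup|g_j|\le2$ in absolute value, and $g_j$ is real and even. For small $\delta$ this gives the stated form and bounds. Multiplying out $P_j$ as a multilinear polynomial and substituting takes time $2^{O(\delta\log(1/\delta)M)}$, which is $O(n)$ for small $\delta$.

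For Part 2, consider the cube of points $(x_1,\dots,x_M)$ with $|\sqrt Mx_i-\pi z_i^*/(4q)|\le\delta'$ for all $i$. For a small constant $\delta'$ it lies in the unit ball, and on it $\Psi_{z^*}\ge(1-8q\delta')^M\ge\tau^{1/4}$. The part of the sphere above the cube has area at least $(2\delta'/\sqrt M)^M$. The whole sphere has area $(O(1)/\sqrt M)^M$. The ratio is at least $n^{-c_1}$ for a constant $c_1$. ∎

### B Geometry of a Random Network

We use a standard uniform law of large numbers. Let $w_1,\dots,w_n$ be independent and identically distributed. Let $\mathcal G$ be a class of functions, bounded in absolute value by a function $\bar g$, with at most $e^{O(D^2)}$ different restrictions to any $n$ points. Symmetrization and the finite class lemma [Boucheron *et al.*, 2005, Section 3] give

$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_ig(w_i)-\mathbb Eg\Big|\le\frac{K\|\bar g\|_2}{\sqrt n}. \tag{B.1}$$

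If $\|\bar g\|_2\le Kn^{1/100}$, the supremum is therefore at most $n^{-1/3}$ with high probability. Applying (B.1) entry by entry gives the same conclusion for vectors of length $D$ and for $D\times D$ matrices in operator norm.

**Lemma B.1.** *Put $\eta=n^{-1/4}$ and $\rho=n^{-1/100}$. With high probability, $\mathcal N=\mathcal N_{n\times L}$ has the following properties.*

1. *For $l\le L$ we have $\|U_l\|\le2^l$. For each region $C$ of level $l$, both $J_C^TJ_C$ and $U_l^TJ_C$ equal $I+O(n^{-1/3})$.*
2. *We have $|u_j|\le n^{1/100}$. For each region $C$ of level $L-1$ and unit $x\in C$,*
$$|J_C^Tu_*-x|\le\eta,\qquad|u_j\cdot J_Cx-g_j(x)|\le\eta .$$
3. *If regions $C,C'$ of level $L-1$ contain unit vectors at distance at least $\rho$, then $|J_Cy+J_{C'}y'|^2\ge\Omega(\rho^3)(|y|^2+|y'|^2)$ for all $y,y'\in\mathbb R^D$.*
4. *Each region of level at least $1$ has angular diameter at most $K/n$.*
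5. *We have $A(\mathcal N)\le nN_*$. Each spherical cap of radius $\rho$ meets at most $(K\rho n)^M$ regions of level $L$.*
6. *$R(\mathcal N)=A(\mathcal N)$.*

*Proof.* **Part 1.** We use induction on $l$, the case $l=0$ being trivial. Condition on the earlier layers. Let $x\in C$, let $P\supset C$ be the region of level $l-1$, and write $w_i=w_i^l$. By (3.1),

$$J_C^TJ_C=\frac2n\sum_i\mathbf 1[w_i\cdot J_Px>0]\,J_P^Tw_iw_i^TJ_P+O(1/n).$$

By the symmetry $w\mapsto-w$, the first term has mean $J_P^TJ_P$ for each fixed pair $(P,x)$. Likewise, the corresponding sums for $U_l^TJ_C$ and $U_l^TU_l$ have means $U_{l-1}^TJ_P$ and $2U_{l-1}^TU_{l-1}$.

There are at most $(n+1)^{DL}=e^{O(D^2)}$ regions $P$. For each, the indicators take at most $(n+1)^D$ patterns as $x$ varies. The summands are bounded by $\Lambda^2$, where

$$\Lambda(w)=|U_{l-1}^Tw|+\max_P|J_P^Tw| .$$

Gaussian tail bounds give $\|\Lambda\|_4\le K$. So (B.1) applies and completes the induction.

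**Part 2.** Condition on the first $L-2$ layers. Let $P\supset C$ have level $L-2$, and put $h=J_Px$ and $w_i=w_i^{L-1}$. Part 1 gives $|h|=1+O(n^{-1/3})$ and $U_{L-2}^Th=x+O(n^{-1/3})$. The sum

$$J_C^Tu_*=\frac{\sqrt{2\pi}}n\sum_i\mathbf 1[w_i\cdot h>0]\,J_P^Tw_i$$

has mean $J_P^Th/|h|=x+O(n^{-1/3})$, and (B.1) applies.

Gaussian hypercontractivity gives $\|\mathrm{He}_{2s}\|_4\le3^s\sqrt{(2s)!}$, and $\sqrt{(2s)!}/|a_s|=O((s+1)^{3/2})$. Hence $\|H_y\|_4=O(e^{2|y|})$, and $\|F_j\|_4\le n^{1/300}$ by the choice of $\epsilon$. Applying (B.1) to the single function $F_j^2$ gives the bound on $|u_j|$.

For a unit vector $y$, the usual identity for Hermite polynomials of correlated Gaussians gives

$$2\,\mathbb E[\mathrm{He}_{2s}(w\cdot y)f(w\cdot h)]=\mathbb E[\mathrm{He}_{2s}(w\cdot y)\,|w\cdot h|]=a_s|h|\,(y\cdot h/|h|)^{2s}.$$

So (3.2) produces the Taylor polynomial of the cosine, with remainder $O(1/n)$. Therefore

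$$2\,\mathbb E[F_j(w)f(w\cdot h)]=|h|\sum_\nu c_{j\nu}\cos\frac{\nu\cdot U_{L-2}^Th}{|h|}+O(n^{\epsilon-1})=g_j(x)+O(Kn^{\epsilon-1/3}).$$

This is the mean of $u_j\cdot J_Cx=x\cdot\frac2n\sum_iF_j(w_i)\mathbf 1[w_i\cdot h>0]J_P^Tw_i$. Apply (B.1) with $\bar g=|F_j|\Lambda$.

**Part 3.** Let $x,x'$ be the two unit vectors, and define $h=J_Px$ and $h'=J_{P'}x'$ as above. Applying $U_{L-2}^T$ shows that $|h-h'|=\Omega(\rho)$. Both norms are $1+O(n^{-1/3})$, so the angle between $h$ and $h'$ is $\Omega(\rho)$. Thus the wedge $W=\{w:w\cdot h>0>w\cdot h'\}$ has probability $\Omega(\rho)$. Keeping only the neurons whose rows lie in $W$, we get

$$|J_Cy+J_{C'}y'|^2\ge\frac2n\sum_i\mathbf 1[w_i\in W]\,(w_i\cdot J_Py)^2 .$$

For a standard Gaussian $G$ and any event $W$ we have $\Pr(|G|\le\Pr(W)/2)\le\Pr(W)/2$, and so $\mathbb E[\mathbf 1_WG^2]\ge\Pr(W)^3/8$. By (B.1), the right side above is at least $(\Omega(\rho^3)-O(n^{-1/3}))|y|^2$. Exchange $C$ and $C'$ and average the two bounds.

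**Part 4.** Consider a family of sets with at most $\Pi$ traces on any $2n$ points. The ε-net theorem [Haussler and Welzl, 1987] says that $n$ samples hit all its members of probability at least $\delta\ge8/n$, except with probability $2\Pi\,2^{-\delta n/2}$. Apply it to the rows of the first layer and the wedges $\{w:w\cdot x>0>w\cdot x'\}$, with $\Pi=e^{O(D^2)}$ and $\delta=D^3/n$. It shows that any two rays at angle at least $2\pi D^3/n$ are separated by a neuron.

**Part 5.** Fix a pattern $s\in\{\pm1\}^{nL}$. Replace each ReLU by the identity or by zero according to $s$, and let $z_i$ be the resulting affine pre-activations. The pattern occurs exactly when the system $s_iz_i>0$ is feasible. Negating the bias and the incoming and outgoing weights of neuron $i$ preserves the distribution. It negates $z_i$ and leaves the other $z_j$ unchanged.

So all $2^{nL}$ sign conditions on $(z_i)$ are feasible with the same probability. At most $\sum_{i\le M}\binom{nL}i\le N_*$ of them are feasible at once, so this probability is at most $2^{-nL}N_*$. Summing over $s$ gives $\mathbb EA\le N_*$, and Markov's inequality gives the first claim.

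If the hyperplane of a first-layer row $w$ meets the cap around $x$, then $|w\cdot x|\le\rho|w|$. By (B.1), each cap is met by at most $K\rho n$ such hyperplanes, and hence by at most $(K\rho n)^M$ regions of level $1$. By Parts 1 and 4, a region of level $l\ge1$ is cut by a given neuron of the next layer with probability at most $K/n$. Chernoff's bound and a union bound over $e^{O(D^2)}$ regions show that each is cut by at most $K$ neurons. It therefore splits into at most $K^M$ regions, which proves the second claim.

**Part 6.** By Part 1, every region has an active neuron in every layer, since otherwise some $J_C$ would have rank at most $1$. On such a region, the derivative of the output in $x_1$ is the sum of the products of weights along all paths through active neurons. Different patterns give different polynomials in the weights. So almost surely different regions carry different affine functions, and $R=A$. ∎

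### C Weights of the Regions

Let $\mathcal C$ be the set of activation regions of the background, that is, of the network with the special neurons removed. The background is distributed as part of $\mathcal N_{n\times L}$. So we may assume Parts 1–4 of Lemma B.1 for its first $L-1$ layers, and both bounds of Part 5 for $\mathcal C$.

For $C\in\mathcal C$, let $J_C$ now denote the matrix of the region of level $L-1$ containing it. Fix a unit vector $x_C\in C$, and put

$$\phi_C=\phi(x_C),\qquad Y_C=\{y\perp x_C:\ x_C+y\in C\}.$$

The set $Y_C$ is a convex cross-section of $C$. It contains $0$ and lies in a ball of radius $K/n$.

Write a vector $\zeta\in\mathbb R^D$ as $\alpha x_C+\xi$ with $\xi\perp x_C$. It defines the hyperplane $\alpha+\xi\cdot y=0$. For a list of such vectors, let $I_C=1$ if their hyperplanes have a common point in $Y_C$ and all of them have $|\xi|\le D^2$. Let $I_C=0$ otherwise. If $\Xi$ is the matrix with rows $\xi$, the first condition says that the vector of the $\alpha$'s lies in $-\Xi Y_C$. When $I_C=1$, each vector lies in the *window*

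$$|\alpha|\le K/n,\qquad|\xi|\le D^2 .$$

Define the weight $\omega_C$ as $\mathbb EI_C$ for $r$ independent standard Gaussian vectors. Put $S_j=\sum_C\omega_C\phi_C^j$.

**Lemma C.1.** *If $\Xi$ has $j\ge r$ rows, each of norm at most $D^2$, then $\mathrm{vol}_j(\Xi Y_C)\le K^jn^{r-j}\omega_C$.*

*Proof.* Each row after the first $r$ maps $Y_C$ into an interval of length $K/n$, so it suffices to treat $j=r$. We may assume that the volume is positive. Choose a matrix $Z$, with $r$ columns in the closure of $Y_C$, that maximizes $|\det\Xi Z|$. By Cramer's rule, $\Xi Y_C\subset\Xi Z[-1,1]^r$. Hence

$$\mathrm{vol}_r(\Xi Y_C)\le(2D^2)^r\sqrt{\det Z^TZ}.$$

On the other hand, the closure of $Y_C$ contains the simplex spanned by $0$ and the columns of $Z$. Its image under a standard Gaussian matrix has volume $\sqrt{\det Z^TZ}\,|\det\Gamma|/r!$, where $\Gamma$ is a standard Gaussian $r\times r$ matrix. The condition $|\xi|\le D^2$ holds with probability $1-o(1)$, and the density of the $\alpha$'s is $\Omega(1)$ on the window. So $\omega_C=\Omega(\sqrt{\det Z^TZ})$. ∎

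**Lemma C.2.** *With high probability, $S_{r-1}\le2\tau^{-1/2}S_r$, and $S_r\ge n^{-c_3}N_*$ for a constant $c_3$.*

*Proof.* Let $E=\{\phi\ge\tau^{1/4}\}$. It is a symmetric set of measure $\mu\ge n^{-c_1}$. Let $V$ be a uniformly random subspace of codimension $r$. For a set $Z$ of $M-r$ first-layer neurons, their hyperplanes meet $V$ in a line. Let $v_Z$ be its unit vector with $x_0>0$. Put

$$W=\sum_Z\Pr\nolimits_V(v_Z\in E).$$

This is a function of the first layer, with mean $\mu\binom n{M-r}$.

To bound its variance, take $|Z\cap Z'|=s$ and independent subspaces $V,V'$. The two lines are independent and uniform inside a common uniformly random subspace of dimension $D-s$. Their joint law is rotation invariant, and their angle $\vartheta\in[0,\pi/2]$ has density proportional to $\sin^{D-s-2}\vartheta$. So the law has density at most $\sin^{-s}\vartheta$ with respect to two independent uniform lines, and $\Pr(\sin\vartheta\le1/D)\le D^{s+1-D}$. Both vectors therefore lie in $E$ with probability at most

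$$D^s\mu^2+D^{s+1-D}\le2D^s\mu^2 .$$

The fraction of pairs with $|Z\cap Z'|=s$ is at most $(D^2/n)^s$, and disjoint pairs are independent. Thus $\mathrm{Var}\,W\le(K/n)(\mathbb EW)^2$, and $W\ge\frac12\mathbb EW$ with high probability.

In the affine space $V\cap\{x_0=1\}$, the rays of the $v_Z$ give the vertices of a simple hyperplane arrangement. For a generic linear function, each vertex is the lowest point of exactly one cell, and different vertices give different cells. Almost surely each such cell meets some $C\in\mathcal C$. If $v_Z\in E$, then $\phi_C\ge\tau^{1/4}/2$ by Part 4 of Lemma B.1 and the Lipschitz bound on $\phi$.

Also $\Pr(V\cap C\ne\emptyset)\le\omega_C+e^{-\Omega(D^4)}$, where the error comes from the condition $|\xi|\le D^2$. Since $|\mathcal C|=e^{O(D^2)}$, we obtain

$$\sum_{C:\ \phi_C\ge\tau^{1/4}/2}\omega_C\ \ge\ W-1\ \ge\ \tfrac14n^{-c_1}(n/M)^{M-r}. \tag{C.1}$$

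This gives the second claim.

The window gives $\omega_C\le(K/n)^r$, so $S_0\le nN_*(K/n)^r$. By the choice of $c_2$ and $r$, the sum in (C.1) is at least $n^{-c_2}S_0\ge\tau^{r/4}S_0$. Hence $S_r\ge2^{-r}\tau^{r/2}S_0$. Hölder's inequality $S_{r-1}\le S_r(S_0/S_r)^{1/r}$ gives the first claim. ∎

### D Proof of Theorem 3.2

Fix a background with the properties in Appendix C, and put

$$S=(m\theta/\sqrt e)^rS_r,\qquad\sigma_i=(t^{i,1}-t^{i,0})\cdot\lambda=O(1).$$

Then $S\ge S_r\ge n^{-c_3}N_*$.

**Step 1: expanding the count.** A special row $w$ acts on $C$ through the vector $\zeta=J_C^Tw$. With probability $1-e^{-\Omega(D^4)}$, all these vectors have norm at most $D^2$.

Hyperplanes in general position cut an open convex set into as many pieces as there are subsets of them with a common point in the set, the empty subset included. This is the generic case of the formula of [Zaslavsky, 1975], and it follows by adding the hyperplanes one at a time. So with high probability

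$$A(\mathcal N^v)=\sum_{C\in\mathcal C}\ \sum_{T\subset G_1\cup\dots\cup G_r}I^v_{C,T},$$

where $I^v_{C,T}$ is $I_C$ evaluated on the vectors $\zeta$ of the rows of $\mathcal N^v$ at the positions in $T$.

Put $X_{C,T}=\sum_v(-1)^{v_1+\dots+v_r}I^v_{C,T}$. This vanishes unless $T$ meets every group, and we consider only such $T$ from now on. It suffices to estimate $X=\sum_{C,T}X_{C,T}$.

**Step 2: the effect of one row.** Consider a special row with parameter $t$, and put $q=J_C^T\sum_jt_ju_j$. By Lemmas B.1 and 3.1, its vector $\zeta$ is Gaussian with covariance $I+O(\eta)$ and mean $x_C+\theta q+O(\eta)$, where

$$|q|=O(n^{1/100}),\qquad q\cdot x_C=(t\cdot\lambda)\phi_C+O(\tau).$$

On the window, the density of $\zeta$ with respect to the standard Gaussian is

$$\exp\Big(-\tfrac12+\theta q\cdot\zeta-\theta q\cdot x_C+O(K\eta+\theta^2|q|^2)\Big)=\frac{1+\theta q\cdot\zeta-\theta(t\cdot\lambda)\phi_C+O(\theta\tau)}{\sqrt e}.$$

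Here we used $K(\eta+\theta^2|q|^2)\le Kn^{-0.08}$ and $\theta\tau\ge n^{-0.06}$.

Negating $\zeta$ does not change $I_C$, so the odd term $\theta q\cdot\zeta$ contributes nothing to an integral of $I_C$. Now suppose that $T$ has exactly one position in $G_i$. Take the expectation over the two rows at this position, and the difference between versions $0$ and $1$. This amounts to integrating $I_C$ against the standard Gaussian density multiplied by a function of the form

$$\frac\theta{\sqrt e}\big(\sigma_i\phi_C+O(\tau)\big). \tag{D.1}$$

Since $\phi_C\ge\tau$, this function is $O(\theta\phi_C)$.

**Step 3: the mean.** There are $m^r$ sets $T$ of size $r$. For each of them, (D.1) gives

$$\mathbb EX_{C,T}=(\theta/\sqrt e)^r\omega_C\Big(\phi_C^r\prod_i\sigma_i+O(\tau\phi_C^{r-1})\Big).$$

By Lemma C.2, these terms sum to $S(\prod_i\sigma_i+O(\tau^{1/2}))$.

If $|T|=r+j$, at most $j$ groups contain more than one position of $T$. Apply (D.1) to the other groups. What remains is a sum of at most $2^r$ probabilities of the event $I_C=1$. Given the $\xi$'s, the $\alpha$'s are independent with bounded densities, so Lemma C.1 bounds each probability by $K^{r+j}n^{-j}\omega_C$. Each missing factor $\theta\phi_C$ can be restored at a cost of $(\theta\tau)^{-1}$. Thus

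$$|\mathbb EX_{C,T}|\le\omega_C(\theta\phi_C)^rK^{r+j}(n\theta\tau)^{-j}. \tag{D.2}$$

There are at most $(rm)^{r+j}$ such sets. So the terms with $j\ge1$ sum to at most $KS\sum_{j\ge1}(Km/(n\theta\tau))^j=O(\tau S)$. Hence

$$\mathbb EX=S\Big(\prod_i\sigma_i+O(\tau^{1/2})\Big). \tag{D.3}$$

**Step 4: covariances of distant regions.** Suppose that $|x_C-x_{C'}|\ge\rho$. For sets $T,T'$ put

$$s=|T\cap T'|,\qquad j=|T|+|T'|-2r .$$

If $s=0$, then $X_{C,T}$ and $X_{C',T'}$ are independent. In general, call a group *plain* if $T$ and $T'$ each meet it in one position and these positions differ. At most $j+s$ groups are not plain.

A position in a plain group occurs in only one factor of $X_{C,T}X_{C',T'}$, so (D.1) applies to it. Each plain group therefore contributes a factor $O(\theta^2\phi_C\phi_{C'})$ to a bound for $|\mathbb EX_{C,T}X_{C',T'}|$. What remains is a sum of at most $4^r$ probabilities of the event $I_C=I_{C'}=1$, in which at most $s$ rows are used by both indicators.

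For such a shared row, $(J_C^Tw,J_{C'}^Tw)$ has covariance at least $\Omega(\rho^3)I$ by Part 3 of Lemma B.1. Its conditional covariances satisfy the same bound. So, given its two $\xi$'s, its two $\alpha$'s have joint density $O(\rho^{-3})$. Condition on all the $\xi$'s and apply Lemma C.1 to both regions. Restoring the missing factors as before, we get

$$|\mathrm{Cov}(X_{C,T},X_{C',T'})|\le\omega_C(\theta\phi_C)^r\,\omega_{C'}(\theta\phi_{C'})^r\,K^{2r+j}\,n^{-j}\rho^{-3s}(\theta\tau)^{-2(j+s)},$$

where the product of the means is bounded by (D.2).

A pair $(T,T')$ is determined by its union and one of three labels for each element. So there are at most $(3rm)^{2r+j-s}$ pairs with given $j$ and $s$. Distant regions therefore contribute to $\mathrm{Var}\,X$ at most

$$KS^2\sum_{j\ge0}\Big(\frac{Km}{n\theta^2\tau^2}\Big)^j\sum_{s\ge1}\Big(\frac1{m\rho^3\theta^2\tau^2}\Big)^s\le KS^2n^{0.15-1/3}\le n^{-1/6}S^2 .$$

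**Step 5: covariances of nearby regions.** Let $N_C$ be the number of the $2rm$ special rows whose vectors lie in the window of $C$. Each does so independently with probability at most $K/n$, so $\mathbb E4^{N_C}\le2$. Since $|\sum_TX_{C,T}|\le2^{r+N_C}$, each pair of regions contributes $O(1)$ to the variance. By Part 5 of Lemma B.1, the number of pairs with $|x_C-x_{C'}|<\rho$ is at most

$$nN_*(K\rho n)^M\le n^{1+2c_3}(K\rho)^MS^2\le S^2/n .$$

Hence $\mathrm{Var}\,X=O(n^{-1/6}S^2)$. By Chebyshev's inequality, $|X-\mathbb EX|\le\tau^{1/2}S$ except with probability $O(n^{-1/6}/\tau)=O(n^{-1/10})$. Together with (D.3), this proves (3.4). ∎

### E Proofs of Theorem 2.1 and Theorem 1.1

*Proof of Theorem 2.1.* Put $\beta=c_3+2$ and $\gamma=\kappa/(10rQ)$. We first analyze the algorithm with exact real numbers, the oracle seeing their roundings.

**Each query is almost random.** Condition on the vectors $t$ and on the first $L-1$ layers, and assume Part 2 of Lemma B.1. Then the mean of each special row has norm at most $\sqrt\pi+o(1)\le2$. The law of layer $L$ in one query is a mixture of shifted Gaussians, indexed by the positions of the groups. Let $G,G'$ be independent copies of $\bigcup_iG_i$. The density of the mixture with respect to the standard Gaussian has second moment at most

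$$\mathbb E\,e^{4|G\cap G'|}\le\big(1+e^4rm/n\big)^{rm}=1+O(n^{-1/3}).$$

The conditional total variation distance is thus $O(n^{-1/6})$. So each query is within distance $O(n^{-1/10})$ of $\mathcal N_{n\times L}$.

Call an answer *good* if it differs from $A(\mathcal N)$ by at most $n^{1-\beta}N_*$. By Parts 5 and 6 of Lemma B.1, each query gets a good answer with probability at least $p-O(n^{-1/10})\ge p/2$.

**All answers can be good together.** Given the background, the versions of each group are independent and identically distributed. Suppose that group $i$ has $j$ versions, and condition on the background and on the versions of the other groups. The probability that all answers are good is then $\chi^j$, where $\chi$ is the corresponding conditional probability when group $i$ has only one version. By Jensen's inequality, $\mathbb E\chi^j\ge(\mathbb E\chi)^j$. Applying this to each group in turn shows that all $Q$ answers are good with probability at least $(p/2)^Q$.

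**Decoding.** Let $\sigma=\prod_{i<r}(t^{i,1}-t^{i,0})\cdot\lambda$. Let $\Theta$ be the square matrix with rows $t^{r,s}-t^{r,0}$. Since $\lambda_0=1$, each factor of $\sigma$ has a bounded density. So $|\sigma|\ge\tau^{1/8}$ except with probability $O(\tau^{1/(8r)})$. Given $t^{r,0}$, each row of $\Theta$ is within distance $\delta$ of the span of the others with probability $O(\delta)$. So $\|\Theta^{-1}\|\le\tau^{-1/8}$ except with probability $O(\tau^{1/8})$.

Apply Theorem 3.2 for each $s=1,\dots,k+1$, using versions $0$ and $s$ of the last group. The number $S$ is the same each time, and a good answer has error at most $S/n$. So when all these events hold,

$$\hat X=S\big(\sigma\Theta\lambda+O(\tau^{1/2})\big),\qquad y=\Theta^{-1}\hat X=S\sigma\big(\lambda+O(\tau^{1/4})\big).$$

Thus $y_j/y_0=\lambda_j+O(\tau^{1/4})$. The choice of $k$ gives $2^{-b}=\Omega(\tau^{1/6})$, so rounding recovers every $\lambda_j$. Since $p^Q\ge\tau^{1/(10r)}$, the probability of success is at least

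$$(p/2)^Q-O(\tau^{1/(8r)})\ge\tfrac23(p/2)^Q .$$

**Finite precision.** We may stop if a sampled parameter exceeds $n$ in absolute value, an event whose probability is absorbed in the error above. The entries of $u_j$ are polynomials of degree $O(D^2)$ in the parameters. Formulas (3.2) and (3.3) allow the means of the special rows to be evaluated within $n^{-3}$ from rounded data. This changes the joint law of those rows by $O(1/n)$ in total variation. A rounded Gaussian can be sampled within distance $2^{-n}$ by inverting its distribution function. By the bounds on $\sigma$ and $\Theta^{-1}$, decoding needs only $O(\log n)$ digits of each $t$.

All these steps take time $O(n^{c_0})$ for an absolute constant $c_0$, and the probability of success stays above $\frac12(p/2)^Q$. ∎

*Proof of Theorem 1.1.* We use two known results. First, by [Calabro *et al.*, 2008], rETH implies that for some $\delta>0$ no randomized algorithm with running time $O(2^{3\delta N})$ decides 3-CNF formulas on $N$ variables that are promised to have at most one solution. Second, the sparsification lemma [Impagliazzo *et al.*, 2001] gives a constant $\Delta_0$ with the following property. In time $2^{\delta N}N^{O(1)}$, any 3-CNF formula can be written as an equivalent disjunction of at most $2^{\delta N}$ 3-CNF formulas on the same variables, each with at most $\Delta_0N$ clauses.

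Given $c$, choose integers $B>(1+\max(c,c_0))/(a\delta)$ and $\Delta\ge(\Delta_0+1)B$. Take $\beta$ and $\gamma$ from Theorem 2.1, and suppose that an algorithm as in Theorem 1.1 exists.

Given a formula on $N$ variables with at most one solution, sparsify it and put $n=2^{\lceil N/(aB)\rceil}$, so that $BM\ge N$. Pad each resulting formula to $BM$ variables, fixing the new variables by unit clauses. Each padded formula has at most $\Delta M$ clauses. If the original formula is satisfiable, one of them has exactly one solution.

Run the algorithm of Theorem 2.1 on each padded formula $O(n)$ times, with the supposed algorithm as the oracle, and test every output. Since $\gamma Q\le1$, each run on a satisfiable formula succeeds with probability $\Omega(1/n)$. So a solution, if there is one, is found with probability at least $2/3$. The total time is

$$2^{\delta N}N^{O(1)}\,n^{1+\max(c,c_0)}=O(2^{3\delta N}),$$

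which is a contradiction. ∎
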